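# Newton lilypads of universal size: the optimal cost of computing Jacobian spectra of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular values of the Jacobian of a wide neural network are described by a rectangular free multiplicative convolution. Chhaibi, Daouda and Kahn compute this law by chaining basins of attraction of Newton's method. Their convergence theorem concerns rational $S$-transforms and does not bound the number of steps. We show that, in suitable variables, all the basins have a universal size. As a result, the Cauchy–Stieltjes transform at distance $\eta$ from the real axis is obtained with relative error $\varepsilon$ in $O(\log(1/\eta)+\log\log(1/\varepsilon))$ Newton steps, where $\eta$ is measured on the scale of the spectrum. The constant is absolute, and each step costs time linear in the depth. The result holds for all width profiles, all Lipschitz non-linearities and all series–parallel skip connections. We also prove a matching lower bound for deterministic black-box algorithms, already for one layer.

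## 1 Introduction

Free Probability Theory (FPT) predicts the spectrum of a network's Jacobian before any training. To compare many architectures this way, one needs a solver whose cost is known in advance. This paper determines that cost up to a constant factor.

**Framework.** Consider a network $x_\ell=\phi_\ell(W_\ell x_{\ell-1}+b_\ell)$ with widths $N_0,\dots,N_L$. Its Jacobian is $J=D_LW_L\cdots D_1W_1$, where the diagonal matrix $D_\ell$ contains the values of $\phi_\ell'$. At random initialization, when $N_{\ell-1}/N_\ell\to\lambda_\ell$, the spectral measure of $J^TJ$ tends to

$$\nu_J=(\nu_{D_L},1)\boxtimes(\nu_{W_L},\lambda_L)\boxtimes\cdots\boxtimes(\nu_{D_1},1)\boxtimes(\nu_{W_1},\lambda_1).\tag{1.1}$$

This is [7, Theorem 3.1]; see also [20, 21, 22]. We take the limit as given. The task is to evaluate its Cauchy–Stieltjes transform at a point $z$ with $\eta=\Im z$ small, which gives the spectral density at resolution $\eta$.

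**Intuition.** Near an edge or a cusp of the spectrum, the linearized equations are almost singular. A criterion of Kantorovich type may then certify only very small steps.

The equations can, however, be written as a fixed point problem for a holomorphic self-map of a product of half-planes. The moduli of its hyperbolic derivatives are the transition probabilities of a Markov chain with killing. We bound the non-linear part of the map by the variance of one step of this chain. These variances have a bounded sum along the chain, however long it survives. The non-linearity is therefore small enough to compensate for the bad conditioning.

### 1.1 Contributions

We improve the guarantee [7, Theorem 4.1] in three respects.

- **Theoretical.** The scheme of [7] inverts a rational function, as arises for ReLU, Hard Tanh and Hard Sine. We use instead a system of equations that is valid for arbitrary compactly supported factors and has exactly one solution (Theorem 3.1). It accepts sums as well as products. It thus covers the free model of residual networks [16], whereas skip connections are left open in [7]. For products, the unknowns are complex versions of the variance messages of multi-layer VAMP [11]. The fixed point approach to subordination is due to Belinschi and Bercovici [1].

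- **Numerical.** Our main result, Theorem 4.2, gives an explicit logarithmic number of steps, with no dependence on the architecture and no regularity or stability assumption. We know of no earlier bound of this kind. Fixed point iterations [1, 2] converge in great generality, but the a priori counts in [13] grow like a power of $1/\eta$. The methods of [6, 9, 19] make assumptions on the densities or the supports. Newton's method for the Dyson equation is treated locally in [8, Section 7.2].

  Following a path with one Newton step per point is classical, both for polynomial roots [15] and for self-concordant barriers [18], from which we borrow the word *decrement*. Newton's method is also known to tolerate near-criticality for monotone probabilistic systems [10]. The estimate needed here, Theorem 4.1, holds for every holomorphic self-map of a polydisc, with constants independent of the dimension.

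- **Optimality.** Both terms $\log(1/\eta)$ and $\log\log(1/\varepsilon)$ are necessary for any deterministic algorithm that accesses the factors through their transforms (Theorem 5.1). The proof uses a resisting oracle [17]. Its first half is in the spirit of the hyperbolic lower bounds of [12], and its second half in that of the order barriers of [5].

### 1.2 Structure of the paper

Section 2 recalls the operations of FPT. Section 3 sets up the system of equations, and Section 4 gives the algorithm and its guarantee. Section 5 states the lower bound. The proofs are in the appendices.

## 2 Free Probability

### 2.1 Definitions and notations

A *law* is a compactly supported probability measure $\mu\ne\delta_0$ on $\mathbb R_+$. Its moments are $m_k(\mu)$, and $\|\mu\|=\max\operatorname{supp}\mu$. As in [7],

$$G_\mu(z)=\int\frac{\mu(dt)}{z-t},\qquad M_\mu(z)=zG_\mu(z)-1,\qquad S_\mu(m)=\frac{1+m}{m\,M_\mu^{\langle-1\rangle}(m)}.$$

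For $u\notin(-\infty,0]$ we also set

$$E_\mu(u)=\frac{-m}{u(1+m)},\qquad\text{where } m=M_\mu(-1/u).\tag{2.1}$$

For small $u$ this equals $1/S_\mu(m)$, but computing it requires no inversion. The following representation is classical.

**Lemma 2.1.** *There is a probability measure $\pi$ on $[0,\|\mu\|]$, of mean $m_2(\mu)/m_1(\mu)-m_1(\mu)$, such that*

$$E_\mu(u)=m_1(\mu)\int\frac{\pi(dt)}{1+ut}.$$

*Proof.* See Appendix A.1. ∎

### 2.2 Products and sums of rectangular free matrices

A large matrix $A$ is described by a pair $(\mu,\lambda)$. Here $\mu$ is the law of $A^TA$, and $\lambda>0$ is the ratio of the input dimension to the output dimension. The law of $AA^T$ is $\tilde\mu=\lambda\mu+(1-\lambda)\delta_0$, and we call the pair *admissible* if this measure is non-negative. Independent bi-invariant random matrices give two operations on admissible pairs.

**Products** [7, Theorem 2.3]. The pair of $AB$ is $(\mu_A,\lambda_A)\boxtimes(\mu_B,\lambda_B)=(\mu,\lambda_A\lambda_B)$, where

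$$S_\mu(m)=S_{\mu_A}(\lambda_Bm)\,S_{\mu_B}(m).\tag{2.2}$$

**Sums** ([3]; see [4, Section 1.1.2]). Define the analytic germ $C_\mu$ at $0$ by

$$C_\mu\big(y(1+m)(1+\lambda m)\big)=m,\qquad\text{where } m=M_\mu(1/y).\tag{2.3}$$

The pair of $A+B$ is $(\mu_A,\lambda)\boxplus(\mu_B,\lambda)=(\mu,\lambda)$, where $C_\mu=C_{\mu_A}+C_{\mu_B}$. The references assume $\lambda\le1$. The other case follows by transposition, which multiplies $C_\mu$ by $\lambda$.

**Definition 2.2.** An *architecture with $n$ factors* is an expression built from $n$ admissible pairs with $\boxtimes$ and $\boxplus$. Its subexpressions are called *blocks*, and its law is denoted by $\nu$.

Eq. (1.1) is an architecture with $n=2L$ whenever the $\phi_\ell$ are Lipschitz and $\nu_J\neq\delta_0$. A residual block $I+A$, with $A$ square and bi-invariant, has the pair $(\delta_1,1)\boxplus(\mu_A,1)$. To see this, multiply it by an independent Haar orthogonal matrix.

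## 3 Theoretical resolution of the model

**Messages.** Let $\mathbb H=\{\Re w>0\}$. Each block receives two inputs $(p,q)$ and returns two outputs $(p^+,q^-)$, by the following rules.

- A factor $(\mu,\lambda)$ has two unknowns:
$$p^+=p\,E_{\tilde\mu}(pq),\qquad q^-=q\,E_\mu(pq).\tag{3.1}$$

- In $A\boxtimes B$, the block $B$ receives $(p,q_A^-)$ and the block $A$ receives $(p_B^+,q)$. The outputs are $(p_A^+,q_B^-)$. There is no new unknown.

- In $A\boxplus B$ there are six new unknowns. The inputs of $A$ are
$$p_A=\frac1{1/p+q_B^-},\qquad q_A=\frac1{1/q+p_B^+},$$
and those of $B$ are defined symmetrically. The outputs are $p^+=p_A^++p_B^+$ and $q^-=q_A^-+q_B^-$.

The whole architecture receives $p=q=s$, where $s\in\mathbb H$ is a parameter.

**Master system.** From now on, write $x_0=s$ and list the unknowns as $x_1,\dots,x_N$, with $N\le8n$. By Lemma 2.1, every equation reads $x_i=T_i(x)$ with

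$$T_i(x)=x_j+x_k\qquad\text{or}\qquad T_i(x)=g_i\int\frac{\pi_i(dt)}{1/x_j+tx_k}.\tag{3.2}$$

Here $g_i>0$, and $\pi_i$ is a compactly supported probability measure on $\mathbb R_+$ whose mean we denote by $\beta_i$. In particular, $T$ maps $\mathbb H^{N+1}$ holomorphically into $\mathbb H^N$.

The *parents* of $i$ are $j$ and $k$ in the first case, and $j$ alone in the second. By induction on blocks, the parent relation has no cycle, and every unknown is an output of the whole architecture or an ancestor of one.

**Theorem 3.1.** *For every $s\in\mathbb H$, the master system has exactly one solution $x^*(s)$ in $\mathbb H^N$. It is holomorphic in $s$, and its outputs are $p^+=sE_{\tilde\nu}(s^2)$ and $q^-=sE_\nu(s^2)$. In particular, for $z=-1/s^2$,*

$$M_\nu(z)=\frac{-sq^-}{1+sq^-},\qquad G_\nu(z)=\frac1{z(1+sq^-)}.\tag{3.3}$$

*Proof.* See Appendix A.4. ∎

## 4 Numerical resolution

We count exact arithmetic operations and elementary functions. A *query* to a factor $\mu$ returns $M_\mu$ and $M_\mu'$ at one point of $\mathbb C\setminus\mathbb R_+$. For i.i.d. weights this is a closed formula. For a non-linearity it is a pair of one-dimensional Gaussian integrals.

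### 4.1 Initial setup

In this subsection, $T:\mathbb H^{N+1}\to\mathbb H^N$ is an arbitrary holomorphic map. For $w\in\mathbb H$, the chart

$$\chi_w(\xi)=\frac{w+\bar w\xi}{1-\xi}$$

maps the unit disc $\mathbb D$ onto $\mathbb H$. The pseudo-hyperbolic metric is $\varrho(w,w')=|\chi_w^{-1}(w')|$.

Given $x\in\mathbb H^{N+1}$, read $T$ in the charts centered at $x$:

$$T_i^x(\xi)=\chi_{x_i}^{-1}\Big(T_i\big(\chi_{x_0}(\xi_0),\dots,\chi_{x_N}(\xi_N)\big)\Big).$$

Set $a_i=T_i^x(0)$, $P_{ij}=\partial_jT_i^x(0)$ and $K_{ij}=|P_{ij}|$. The Schwarz lemma gives $\sum_{j=0}^NK_{ij}\le1$. The letters $P$ and $K$ denote the square matrices with $i,j\ge1$.

The *decrement* at $x$ is

$$\Delta(x)=\big\|(I-K)^{-1}|a|\big\|_\infty,$$

with $\Delta(x)=\infty$ if $K$ has spectral radius $1$. It is the largest expected total residual collected by the chain $K$ before it is killed.

The *Newton step from $x$ to the parameter $s$* sets $\xi_0=\chi_{x_0}^{-1}(s)$, solves

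$$\xi_i=a_i+\sum_{j=0}^NP_{ij}\xi_j\qquad(1\le i\le N),\tag{4.1}$$

and returns the point $x'$ with $x_j'=\chi_{x_j}(\xi_j)$.

**Theorem 4.1 (Universal basins).** *Let $0<\theta\le10^{-3}$ and suppose that $\Delta(x)+\varrho(x_0,s)\le\theta$. Then the Newton step is well defined, and*

$$\max_j\varrho(x_j,x_j')\le\theta,\qquad\Delta(x')\le250\,\theta^2.$$

*Consequently, if $\Delta(x)\le1/2000$, then:*

1. *a step with $\varrho(x_0,s)\le1/2000$ preserves the bound $\Delta\le1/2000$;*
2. *repeated steps at the fixed parameter $x_0$ converge to a solution, and after $k$ steps every coordinate is within $\varrho$-distance $8^{-2^k}/200$ of its limit.*

*Proof.* See Appendix A.3. ∎

### 4.2 Chaining lilypads of constant size

We return to the master system. Define numbers $b_i$, and then numbers $c_i$, by recursion on the parent relation. Start from $b_0=1$ and $c_0=0$. In the two cases of Eq. (3.2), set respectively

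$$b_i=b_j+b_k,\quad c_i=\frac{b_jc_j+b_kc_k}{b_i}\qquad\text{or}\qquad b_i=g_ib_j,\quad c_i=c_j+\beta_ib_jb_k.\tag{4.2}$$

Let $\Gamma=\max_ic_i$. These numbers depend only on the ratios and the first two moments of the factors.

> **Algorithm 1: hyperbolic lilypads.**
>
> **Input:** an architecture, $z\in\mathbb C_+$ and $0<\varepsilon\le1/e$.
>
> 1. Set $R=\max(|z|,2000\,\Gamma)$, $s_0=R^{-1/2}$, $s=(-z)^{-1/2}\in\mathbb H$ and $x=s_0b$.
> 2. Cut the hyperbolic geodesic from $s_0$ to $s$ into $\lceil1000\log(8R/\Im z)\rceil$ equal arcs. Make one Newton step to the end of each arc in turn.
> 3. Make $\lceil\log_2\log(1/\varepsilon)\rceil$ more steps at the parameter $s$.
>
> **Output:** the values $\widehat M$ and $\widehat G$ given by Eq. (3.3) at the current $q^-$.

**Theorem 4.2 (Main theorem).** *For every architecture with $n$ factors, every $z\in\mathbb C_+$ and every $0<\varepsilon\le1/e$, Algorithm 1 returns values with*

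$$|\widehat M-M_\nu(z)|\le\varepsilon|M_\nu(z)|,\qquad|\widehat G-G_\nu(z)|\le\varepsilon|G_\nu(z)|.$$

*The total number of Newton steps is at most*

$$1000\,\log\frac{16000\max(|z|,\|\nu\|)}{\Im z}+\log_2\log\frac1\varepsilon+2.$$

*Each step uses one query per factor and $O(n)$ operations.*

*Proof.* See Appendix A.5. ∎

**Remark 4.3 (Densities).** We have $|\Im G_\nu(z)|\ge\eta\,|G_\nu(z)|/(|z|+\|\nu\|)$. Running the algorithm with accuracy $\varepsilon\eta/(|z|+\|\nu\|)$ therefore gives

$$|\widehat G-G_\nu(z)|\le\varepsilon\,|\Im G_\nu(z)|,\tag{4.3}$$

with the same order of cost. So the smoothed density has small relative error even where it is tiny.

**Remark 4.4 (Longer steps).** The constants are not optimized. The decrement can be computed in $O(n)$ operations, so one may try longer steps by dichotomy, as in [7], and accept any point with $\Delta\le1/2000$. By the uniqueness in Theorem 3.1, this test cannot select a wrong branch.

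## 5 On optimality

Consider a single square layer with i.i.d. weights. Then $\nu=\mu\boxtimes\mathrm{MP}$, where $\mu=\nu_D$ and $\mathrm{MP}$ is the Marchenko–Pastur law with $S$-transform $1/(1+m)$. Every law $\mu$ on $[0,4]$ arises from some $2$-Lipschitz non-linearity.

Fix an integer $d\ge2$. A *black-box algorithm* is a deterministic procedure that is given $z$, $\varepsilon$ and $m_1(\mu),\dots,m_d(\mu)$. It adaptively queries points of $\mathbb C\setminus\mathbb R_+$, and at each of them it receives $M_\mu$ and its first $d-1$ derivatives. All other computation is free.

**Theorem 5.1.** *There are $c_d,\eta_d>0$ with the following property. Let $0<\eta<\eta_d$, $0<\varepsilon\le1/e$ and $z=9/\sqrt8+i\eta$. A black-box algorithm that achieves Eq. (4.3) for every law $\mu$ on $[0,4]$ makes, for some such $\mu$, at least*

$$c_d\Big(\log\frac1\eta+\log\log\frac1\varepsilon\Big)$$

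*queries.*

*Proof.* See Appendix B. ∎

Here $\|\nu\|\le16$. By Remark 4.3, the worst-case number of queries is therefore exactly of order $\log(1/\eta)+\log\log(1/\varepsilon)$.

## 6 Conclusion

Chaining Newton basins is optimal up to a constant factor, and the number of basins needed depends on the network only through the scale of its spectrum.

Three questions remain. We have not analyzed rounding or quadrature errors. The lower bound does not exclude faster methods for special families such as ReLU. Finally, skip connections that are not series–parallel lead in general to matrix-valued equations, and our proof of Theorem 4.1 relies on the geometry of the polydisc.

## A Appendix: Proofs of the upper bound

### A.1 Proof of Lemma 2.1

Nevanlinna's representation gives

$$w-\frac1{G_\mu(w)}=m_1+\int\frac{\sigma(dt)}{w-t},$$

where $\sigma$ is a positive measure on $[0,\|\mu\|]$ of mass $m_2-m_1^2$. At $w=-1/u$ the left side is $E_\mu(u)$, so

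$$E_\mu(u)=m_1-\int\frac{u\,\sigma(dt)}{1+ut}.$$

By Eq. (2.1), $E_\mu(u)>0$ for $u>0$. Letting $u\to\infty$ gives $\sigma(\{0\})=0$ and $\int t^{-1}d\sigma\le m_1$. Now take $m_1\pi=t^{-1}\sigma+(m_1-\int t^{-1}d\sigma)\,\delta_0$. ∎

### A.2 A second order Schwarz lemma

**Lemma A.1.** *Let $f$ be a holomorphic map from a unit polydisc to $\mathbb D$. Write*

$$f(v)=a+\sum_jp_jv_j+g(v),\qquad g(v)=O(\|v\|^2).$$

*Assume that all $p_j\ge0$, and put $\kappa=1-\sum_jp_j\ge0$. If $\|v\|_\infty\le t\le1/30$, then for every $c\in\mathbb C$,*

$$|g(v)|\le10\Big(\sum_jp_j|v_j-c|^2+t^2(2\kappa+|a|)\Big).$$

*Proof.* We start from a classical coefficient bound, of the kind due to F. Wiener. If $\varphi(\tau)=\sum_kc_k\tau^k$ maps $\mathbb D$ to $\mathbb D$, then

$$|c_k|\le1-|c_1|^2+|c_0|\qquad(k\ge2).\tag{A.1}$$

For $k\ge3$, average $\omega^{-1}\varphi(\omega\tau)$ over the $(k-1)$-th roots of unity $\omega$. The result is $\tau h(\tau^{k-1})$, with $|h|\le1$, $h(0)=c_1$ and $h'(0)=c_k$. Hence $|c_k|\le1-|c_1|^2$.

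For $k=2$, write $(\varphi-c_0)/(1-\bar c_0\varphi)=\gamma_1\tau+\gamma_2\tau^2+\cdots$, so that $|\gamma_2|\le1-|\gamma_1|^2$. Then $c_1=(1-|c_0|^2)\gamma_1$ and $c_2=(1-|c_0|^2)(\gamma_2-\bar c_0\gamma_1^2)$, which gives Eq. (A.1).

Let $f_k$ be the homogeneous part of $f$ of degree $k\ge2$. If all $|\zeta_j|=1$, then Eq. (A.1) applied to $f(\tau\zeta)$ gives

$$|f_k(\zeta)|\le|a|+1-\Big|\sum_jp_j\zeta_j\Big|^2\le|a|+2\kappa+\frac12\sum_{j,l}p_jp_l|\zeta_j-\zeta_l|^2.$$

Now let $\|y\|_\infty\le1/3$ and put $\zeta_j(\tau)=(\tau+y_j)/(1+\bar y_j\tau)$, so that $\zeta(0)=y$. On $|\tau|=1$ we have

$$\zeta_j(\tau)=\tau\exp\big(2i\,\Im\log(1+y_j\bar\tau)\big),$$

and therefore $|\zeta_j-\zeta_l|\le3|y_j-y_l|$. Moreover $\frac12\sum_{j,l}p_jp_l|y_j-y_l|^2\le\sum_jp_j|y_j-c'|^2$ for every $c'\in\mathbb C$. The maximum principle for $f_k(\zeta(\tau))$ yields

$$|f_k(y)|\le|a|+2\kappa+9\sum_jp_j|y_j-c'|^2.$$

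Take $y=v/(3t)$ and $c'=c/(3t)$, multiply by $(3t)^k$, and use $\sum_{k\ge2}(3t)^k\le10t^2$. ∎

### A.3 Proof of Theorem 4.1

Sums run over $0\le j\le N$. For $i\ge1$, put

$$\kappa_i=1-\sum_jK_{ij},\qquad(\mathcal Lv)_i=v_i-\sum_jK_{ij}v_j.$$

**Step 1: size of the step.** Since $K$ has spectral radius less than $1$, so does $P$, and Eq. (4.1) has a unique solution. The column $(K_{i0})_i$ is at most $(I-K)\mathbf 1$. Taking moduli in Eq. (4.1) therefore gives

$$|\xi_i|\le\Delta(x)+|\xi_0|\le\theta.$$

**Step 2: the variances have a bounded potential.** Fix a row $i$. Choose unimodular $\omega_j$ with $P_{ij}=K_{ij}\omega_j$, and put $\tilde\xi_j=\omega_j\xi_j$. Then $\sum_jK_{ij}\tilde\xi_j=\xi_i-a_i$. Expanding the square gives

$$V_i:=\sum_jK_{ij}|\tilde\xi_j-\xi_i|^2\le-(\mathcal L|\xi|^2)_i+2\theta|a_i|.$$

Let $u=(I-K)^{-1}(|a|+\delta\mathbf 1)$ and $u_0=0$, with $\delta>0$ so small that $u\le6\theta/5$. Define

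$$U_j=2-\frac{|\xi_j|^2}{\theta^2}+\frac{5u_j}{2\theta}\in[1,5],\qquad\ell_i=(\mathcal LU)_i.$$

Since $\mathcal L\mathbf 1=\kappa$ and $\mathcal Lu>|a|$, we obtain

$$\ell_i>\theta^{-2}V_i+2\kappa_i+|a_i|\ge0.\tag{A.2}$$

**Step 3: the new residual.** Apply Lemma A.1 to $f(v)=T_i^x\big((\bar\omega_jv_j)_j\big)$, for which $p_j=K_{ij}$. Its non-linear part satisfies $g(\tilde\xi)=T_i^x(\xi)-\xi_i$. With $t=\theta$ and $c=\xi_i$, we get

$$r_i:=|T_i^x(\xi)-\xi_i|\le10\,\theta^2\ell_i.\tag{A.3}$$

**Step 4: the new derivative.** Put $y_j=\sqrt{U_j}$. We claim that

$$\sum_j|\partial_jT_i^x(\xi)|\,y_j\le y_i-0.11\,\ell_i.\tag{A.4}$$

The concavity of the square root pays for the change of chain, much as in the change of measure for BMO martingales [14].

Choose $v_j$ with $|v_j|=y_j$ and $\partial_jf(\tilde\xi)\,v_j\ge0$. The left side of Eq. (A.4) is then

$$Df(\tilde\xi)v=\Re\sum_jK_{ij}v_j+\Re\,Dg(\tilde\xi)v.$$

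Let $Q=\sum_jK_{ij}|v_j-y_i|^2$. Expanding gives $Q\le2U_i-\ell_i-2y_i\Re\sum_jK_{ij}v_j$. Since $y_i\le\sqrt5$,

$$\Re\sum_jK_{ij}v_j\le y_i-\frac{\ell_i+Q}{2y_i}\le y_i-0.22\,(\ell_i+Q).$$

For the second term, use Cauchy's formula for $\tau\mapsto g(\tilde\xi+\tau v)$ on the circle $|\tau|=10^{-3}$. On this circle, $\|\tilde\xi+\tau v\|_\infty^2\le11\cdot10^{-6}$. Apply Lemma A.1 with $c=\xi_i+\tau y_i$. The mean of $\sum_jK_{ij}|\tilde\xi_j+\tau v_j-c|^2$ over the circle is $V_i+10^{-6}Q$. Hence, by Eq. (A.2),

$$|Dg(\tilde\xi)v|\le10^4\Big(V_i+10^{-6}Q+11\cdot10^{-6}(2\kappa_i+|a_i|)\Big)\le0.11\,\ell_i+0.01\,Q.$$

Adding the two bounds proves Eq. (A.4).

**Step 5: change of charts.** Let $a'$ and $K'$ be the data at $x'$. The charts at $x_j$ and $x_j'$ differ by an automorphism of $\mathbb D$ that sends $0$ to $\xi_j$. So, with $d_i=|1-\bar\xi_iT_i^x(\xi)|$,

$$|a_i'|=\frac{r_i}{d_i},\qquad K_{ij}'=\frac{1-|\xi_i|^2}{d_i^2}\,|\partial_jT_i^x(\xi)|\,(1-|\xi_j|^2).$$

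We have $d_i\ge(1-|\xi_i|^2)(1-2\theta r_i)$. Since $r_i\le2$, we also have $(1-2\theta r_i)^{-2}\le1+r_i$. Put $Y_j=y_j/(1-|\xi_j|^2)$. Then Eqs. (A.3) and (A.4) give

$$\sum_jK_{ij}'Y_j+\frac{|a_i'|}{100\,\theta^2}\le\frac{(1+r_i)(y_i-0.01\,\ell_i)}{1-|\xi_i|^2}<Y_i.$$

The last inequality holds because $r_iy_i\le10\sqrt5\,\theta^2\ell_i<0.01\,\ell_i$. Since $Y>0$, the matrix $K'$ has spectral radius less than $1$, and

$$\Delta(x')\le100\,\theta^2\|Y\|_\infty\le250\,\theta^2.$$

**Consequences.** Assertion 1 is the case $\theta=10^{-3}$. For assertion 2, induction shows that after $k$ steps $\Delta\le\theta_k:=8^{-2^k}/250$. The remaining steps have total length at most $\sum_{l\ge k}\theta_l\le8^{-2^k}/200$, so the iterates converge in $\mathbb H^N$. The limit is a solution because $|a_i|\le\Delta\to0$. ∎

### A.4 Proof of Theorem 3.1

**The chain is always killed.** We claim that, at any $x$, there is no non-empty set $\mathcal C\subset\{1,\dots,N\}$ with

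$$\sum_{j\in\mathcal C}K_{ij}=1\quad\text{for all } i\in\mathcal C.\tag{A.5}$$

Suppose there is one, and choose $i\in\mathcal C$ with no parent in $\mathcal C$. Then $T_i$ is of the second kind in Eq. (3.2), with $k\ne j$ and $K_{ik}=1$. By the Schwarz lemma, $x_k\mapsto T_i(x)$ is an automorphism of $\mathbb H$. But this function is bounded by $g_i/\Re(1/x_j)$, a contradiction.

It follows that $K$ always has spectral radius less than $1$. Otherwise, the set of indices where a Perron eigenvector is maximal would satisfy Eq. (A.5).

**Uniqueness.** Suppose there are two solutions with the same parameter. In the charts centered at the first, the second is a point $\xi$ with $\xi_0=0$ and $r=\|\xi\|_\infty>0$. Let $\mathcal C=\{i:|\xi_i|=r\}$.

For $i\in\mathcal C$, the self-map $\tau\mapsto T_i^x(\tau\xi/r)$ of $\mathbb D$ fixes $0$ and sends $r$ to $\xi_i$. It is thus a rotation, and $|\sum_jP_{ij}\xi_j|=r$. This forces Eq. (A.5), which is impossible.

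**The starting point.** We claim that

$$\Delta(sb)\le s^2\Gamma\qquad\text{if } s>0\text{ and } s^2\Gamma\le1/2.\tag{A.6}$$

It suffices to check that $(Kc)_i+s^{-2}|a_i|\le c_i$ at $x=sb$, with $c$ as in Eq. (4.2). For a row of the first kind, $a_i=0$ and $(Kc)_i=c_i$.

For a row of the second kind, put $u=s^2b_jb_k$ and $e(u)=\int(1+ut)^{-1}d\pi_i$, so that $T_i(x)=x_i\,e(u)$. Jensen's inequality gives $e(u)\ge1/(1+\beta_iu)$, hence

$$|a_i|=\frac{1-e(u)}{1+e(u)}\le\frac{\beta_iu}2.$$

Since $t$ is increasing and $1/(1+ut)$ is decreasing, Chebyshev's inequality gives

$$|e'(u)|\le\int\frac{t\,d\pi_i}{1+ut}\le\beta_i\,e(u).$$

The second argument of $T_i$ therefore contributes to $K$ the weight

$$\frac{4x_iT_i}{(x_i+T_i)^2}\cdot\frac{u|e'(u)|}{e(u)}\le\beta_iu.$$

The parent has weight at most $1$. Altogether,

$$(Kc)_i+s^{-2}|a_i|\le c_j+\beta_ib_jb_k\big(s^2\Gamma+\tfrac12\big)\le c_i.$$

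**Existence and holomorphy.** By Eq. (A.6), $\Delta(sb)\le1/2000$ for small $s>0$. From there, the two assertions of Theorem 4.1 produce a solution at every parameter in $\mathbb H$. It is holomorphic in $s$ by uniqueness and the implicit function theorem, since $I-P$ is invertible. Assertion 2 also shows that $x^*(s)=O(s)$ as $s\downarrow0$.

**Identification.** We show by induction that, for small $s>0$, every block satisfies Eq. (3.1) with its own pair $(\mu,\lambda)$. By Eq. (2.1), this means

$$pq^-=\frac{-m}{1+m},\qquad qp^+=\frac{-\lambda m}{1+\lambda m},\qquad m=M_\mu\Big(\frac{-1}{pq}\Big).\tag{A.7}$$

It implies $q^-=q/S_\mu(m)$. All messages are $O(s)$, so identities between germs apply. Factors satisfy Eq. (A.7) by definition.

*Products.* Computing $p_B^+q_A^-$ from Eq. (A.7) for $A$ and for $B$ gives $m_A=\lambda_Bm_B$. The first two identities of Eq. (A.7) then hold for the product, with $m=m_B$. By Eq. (2.2),

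$$q^-=\frac{q}{S_{\mu_A}(\lambda_Bm)\,S_{\mu_B}(m)}=\frac q{S_\mu(m)}.$$

Hence $-1/(pq)=(1+m)/(mS_\mu(m))=M_\mu^{\langle-1\rangle}(m)$, which is the third identity.

*Sums.* Put $\alpha=1/(1/p+q^-)$ and $\alpha'=1/(1/q+p^+)$. The equations of the block give $\alpha=1/(1/p_A+q_A^-)$ and $\alpha'=1/(1/q_A+p_A^+)$. By Eq. (A.7) for $A$,

$$\alpha=p_A(1+m_A),\quad\alpha'=q_A(1+\lambda m_A),\quad m_A=-\alpha q_A^-,\quad\lambda m_A=-\alpha'p_A^+.$$

By Eq. (2.3), $m_A=C_{\mu_A}(-\alpha\alpha')$. The same holds for $B$. So $m=m_A+m_B$ satisfies

$$m=C_\mu(-\alpha\alpha'),\qquad m=-\alpha q^-,\qquad\lambda m=-\alpha'p^+.$$

The last two relations are the first two identities of Eq. (A.7). They also give $\alpha\alpha'=pq(1+m)(1+\lambda m)$.

By local inversion, there is a small $y$ with $-\alpha\alpha'=y(1+m')(1+\lambda m')$, where $m'=M_\mu(1/y)$. Then $m'=C_\mu(-\alpha\alpha')=m$, so $y=-pq$. This is the third identity.

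The formulas for the outputs thus hold for small $s>0$. They extend to $\mathbb H$ by the identity theorem. ∎

### A.5 Proof of Theorem 4.2

**Accuracy.** Let $h=\operatorname{artanh}\varrho(s_0,s)$ be the hyperbolic length of the path. Inversion is an isometry of $\mathbb H$, and $\Re\sqrt{-z}\ge\eta/(2\sqrt{|z|})$. Therefore

$$e^{2h}\le4\cosh^2h=\frac{|\sqrt{-z}+\sqrt R|^2}{\sqrt R\,\Re\sqrt{-z}}\le\frac{8R}\eta.$$

So the ends of each arc are within $\varrho$-distance $1/2000$. By Eq. (A.6), the starting point has $\Delta\le1/2000$. By Theorems 4.1 and 3.1, the final $q^-$ is within $\varrho$-distance $\varepsilon/200$ of the exact one.

Up to constant factors, the two expressions in Eq. (3.3) are $1/(s+1/q^-)$ and $1/(1/s+q^-)$. These are holomorphic self-maps of $\mathbb H$ in the variable $q^-$, so they do not increase $\varrho$. Finally, $\varrho(w,w')\le\delta$ implies $|w'-w|\le2\delta|w|/(1-\delta)$. This proves both error bounds.

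**Number of steps.** It suffices to prove that $\Gamma\le\|\nu\|$. Substitute $x_i=sX_i$ and $y=-s^2$. The system becomes $X_0=1$ and

$$X_i=X_j+X_k\qquad\text{or}\qquad X_i=g_iX_j\sum_{r\ge0}m_r(\pi_i)\,(yX_jX_k)^r.$$

It is triangular at $y=0$, so it has an analytic solution near $0$. By Eq. (4.2), $X_i(y)=b_i(1+c_iy+\cdots)$. By uniqueness, $x_i^*(s)=sX_i(-s^2)$ for small $s>0$.

Induction on the degree, and along the parent relation, shows that all Taylor coefficients are non-negative. Each series therefore dominates, coefficient by coefficient, a positive multiple of the series of each of its parents. The two outputs are $E_{\tilde\nu}(-y)$ and $E_\nu(-y)$, whose series converge for $|y|<1/\|\nu\|$ by Lemma 2.1. Hence so does every $X_i$.

Now consider $\zeta\mapsto-i\,x_j^*(i/\zeta)/b_j$. It maps $\mathbb C_+$ to $\mathbb C_-$, and for $|\zeta|^2>\|\nu\|$ it is given by a real series $\zeta^{-1}+c_j\zeta^{-3}+\cdots$. It is therefore the Cauchy–Stieltjes transform of a probability measure on $[-\|\nu\|^{1/2},\|\nu\|^{1/2}]$ with second moment $c_j$. Thus $c_j\le\|\nu\|$.

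**Cost of a step.** One query at $-1/(pq)$ gives both equations of a factor and their derivatives. To solve Eq. (4.1), express the two linearized outputs of each block as affine functions of its two inputs, starting from the factors.

Merging two blocks requires solving a system of bounded size. Its matrix is a Schur complement in a principal submatrix of $I-P$. All such principal submatrices are invertible, because $K$ has spectral radius less than $1$. Back-substitution then gives every $\xi_i$. The total is $O(n)$ operations. ∎

## B Appendix: Proof of Theorem 5.1

Put $x_*=9/\sqrt8$ and

$$H_\mu(w)=w^2G_\mu(w)=w+m_1(\mu)+\int\frac{t^2\,\mu(dt)}{w-t}.$$

Queries to $M_\mu$ and to $H_\mu$ are equivalent. Eq. (2.2) gives $M_\nu^{\langle-1\rangle}(m)=(1+m)M_\mu^{\langle-1\rangle}(m)$. By analytic continuation, $w=1/G_\nu(z)$ solves the Marchenko–Pastur equation

$$H_\mu(w)=z,\qquad w\in\mathbb C_+.\tag{B.1}$$

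This solution is unique. Every solution has $\int t^2|w-t|^{-2}d\mu<1$, while two distinct solutions would satisfy $\int t^2(w-t)^{-1}(w'-t)^{-1}d\mu=1$. This contradicts the Cauchy–Schwarz inequality.

Let $\Sigma=\widehat{\mathbb C}\setminus[2,4]$, and let $G_0(w)=((w-2)(w-4))^{-1/2}$ be the transform of the arcsine law on $[2,4]$. Call a holomorphic function *symmetric* if it commutes with conjugation. We use the following fact.

> If $p$ is bounded and symmetric on $\Sigma$, with $\Re p\ge0$ and $p(\infty)=1$, then $G_0\,p$ is the transform of a law on $[2,4]$.

Indeed, Cauchy's formula gives the density $\Re p(t+i0)$ with respect to the arcsine law.

In this appendix, $n$ is an upper bound on the number of queries of a correct algorithm. Adding dummy queries, we may assume that it makes exactly $n$, at points $w_1,\dots,w_n$. We prove

$$n\ge c'\log(1/\eta)-C',\qquad n\ge c'\log\log(1/\varepsilon)-C',$$

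with positive constants depending only on $d$. Averaging the two bounds and taking $\eta_d$ small gives the theorem.

### B.1 The term $\log(1/\eta)$

**A family of laws.** Let $|\gamma-3|\le1/2$. Let $\varphi$ be bounded and symmetric on $\Sigma$, with $\varphi(\infty)=0$ and $|\Im\varphi|\le1$. Put

$$F(w)=(w-\gamma)(w-\bar\gamma)\,G_0(w)\,e^{\varphi(w)}.\tag{B.2}$$

If $F(0)=-x_*$, then $x_*+F=H_\mu$ for some law $\mu$ on $[0,4]$.

To see this, write $G_0e^\varphi=G_\tau$ with $\tau$ a law on $[2,4]$. The measure $t^{-2}|t-\gamma|^2\tau(dt)$ has mass at most $1$. Complete it to a law $\mu$ by an atom at $0$. Then $H_\mu-F$ is constant, and $H_\mu(0)=0$.

The condition $F(0)=-x_*$ holds for $\gamma=3$ and $\varphi=0$.

**Moving the zero.** Put $\epsilon_0=1/50$. Let $\alpha\in[3,13/4]$ and $0<\rho\le1/4$. Let $B$ be symmetric on $\Sigma'=\widehat{\mathbb C}\setminus[\alpha+\rho,4]$, with $|B|\le1$ and $|B(\alpha)|\ge1/2$. By the Schwarz lemma, $|B(t)|\ge1/4$ for $|t-\alpha|\le\epsilon_0\rho$. For $|\gamma-\alpha|\le\epsilon_0\rho$, define, along straight segments,

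$$\psi(w)=\Big(\int_\alpha^\gamma+\int_\alpha^{\bar\gamma}\Big)\frac{1-B(w)/B(t)}{w-t}\,dt.$$

This function is symmetric on $\Sigma'$ and vanishes at $\infty$. The integrand has modulus at most $6/|w-\alpha|$ when $|w-\alpha|\ge\rho$. By the maximum principle, it is at most $6/\rho$ elsewhere. Hence

$$|\psi(w)|\le\frac{12\,\epsilon_0\rho}{\max(\rho,|w-\alpha|)}.\tag{B.3}$$

For $|w-\alpha|>\epsilon_0\rho$, integrating the first term gives

$$(w-\gamma)(w-\bar\gamma)\,e^{\psi(w)}=(w-\alpha)^2e^{-B(w)h(w)},$$

where $h$ is holomorphic in that region and $h(\infty)=0$.

A *move* replaces $(\alpha,\varphi)$ by $(\gamma,\varphi+\psi)$ in Eq. (B.2). It preserves $F$ and its first $d-1$ derivatives at every finite point where $B$ vanishes to order $d$. If $B$ vanishes to order $d$ at $\infty$, the move changes $F$ by $O(w^{-d})$, so it also preserves $m_1,\dots,m_d$.

**The adversary.** Let $\rho_k=c^{k+1}$, where $c\le1/5$ is small in terms of $d$. Start from $(\alpha_0,\varphi_0)=(3,0)$. On receiving the query $w_{k+1}$, choose

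$$\alpha_{k+1}\in\{\alpha_k,\ \alpha_k+\epsilon_0\rho_k\}\quad\text{with}\quad|w_{k+1}-\alpha_{k+1}|\ge\epsilon_0\rho_k/2.$$

Move from $\alpha_k$ to $\alpha_{k+1}$, with $\rho=\rho_k$ and a function $B_k$ that vanishes to order $d$ at $0,\infty,w_1,\dots,w_k$. Then answer the query according to $x_*+F$.

It remains to construct $B_k$. The moves made after the answer to $w_j$ have total length at most $\epsilon_0\rho_{j-1}/4$. Thus

$$|w_j-\alpha_k|\ge D_j:=\epsilon_0c^j/4\qquad(1\le j\le k).$$

Call $\{w_j,\bar w_j\}$ the $j$-th pair. Call $\{0,\infty\}$ the $0$-th pair; its points are at distance at least $D_0$ from $\alpha_k$. For small $c$ we have $D_j\ge2\rho_k$ for all $j\le k$.

The function $v=(\omega-1)/(\omega+1)$, where

$$\omega(w)=\Big(\frac{\alpha_k+\rho_k-w}{4-w}\cdot\frac{4-\alpha_k}{\rho_k}\Big)^{1/2},$$

is a symmetric conformal map from $\Sigma'$ onto $\mathbb D$, with $v(\alpha_k)=0$. If $p$ belongs to the $j$-th pair, then $|\omega(p)|^2\ge D_j/(8\rho_k)$. For small $c$ this gives

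$$\log\frac1{|v(p)|}\le\frac4{|\omega(p)|}\le160\,c^{(k+1-j)/2}.$$

Take the product over the points of the pairs $0,\dots,k$:

$$B_k=\prod_p\Big(\frac{v-v(p)}{1-\overline{v(p)}\,v}\Big)^d.$$

Then $\log(1/|B_k(\alpha_k)|)\le320\,d\sqrt c/(1-\sqrt c)$. This is at most $\log2$ for small $c$, as required.

**Two indistinguishable laws.** After the last answer, put $r=\epsilon_0\rho_n$. Make a final move with $B_n$, either to $\gamma=\alpha_n$ or to $\gamma=\alpha_n+ir$. In both cases $\varphi=\psi_0+\dots+\psi_n$, and $|\varphi|\le n+1$ by Eq. (B.3).

We check that $|\Im\varphi|\le1$. At a real point $t$, the boundary value of $\Im\psi_k$ is zero unless $t\ge\alpha_k+\rho_k$. Let $l$ be the first index with this property, if there is one. Then $t-\alpha_k\ge\rho_l/2$ for all $k\ge l$. By Eq. (B.3),

$$\limsup_{w\to t}|\Im\varphi(w)|\le24\,\epsilon_0\sum_{k\ge l}\rho_k/\rho_l\le1.$$

The maximum principle gives the bound on all of $\Sigma$. Both choices of $\gamma$ therefore define laws on $[0,4]$, with the same first $d$ moments and the same answers to all queries.

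For either law, Eq. (B.1) reads $F(w)=i\eta$. Since $|w-\bar\gamma|\ge|w-\gamma|$ and $1/|G_0(w)|\le|w-\gamma|+2$,

$$|w-\gamma|^2\le\eta\,e^{n+1}\big(|w-\gamma|+2\big).$$

Suppose that $\eta e^{n+1}\le(r/200)^2$. Then $|w-\gamma|\le2$, and hence $|w-\gamma|\le r/100$. So $\Im w\le r/100$ for the first law, and $\Im w\ge99r/100$ for the second. In both cases $2\le|w|\le4$.

The two values of $|\Im G_\nu(z)|=\Im w/|w|^2$ then differ by a factor greater than $20$, and no output satisfies Eq. (4.3) for both laws. Therefore

$$\eta\,e^{n+1}>(\epsilon_0c^{n+1}/200)^2,$$

which is the first bound.

### B.2 The term $\log\log(1/\varepsilon)$

**A regular solution.** Let $\mu_0$ be the arcsine law on $[2,4]$. As $\eta\downarrow0$, the solutions of Eq. (B.1) for $\mu_0$ stay bounded. Let $w_*$ be a limit point.

This point is not real. Indeed, $H_{\mu_0}$ is non-positive on $(-\infty,2)$ and exceeds $4>x_*$ on $(4,\infty)$. It has purely imaginary boundary values on $(2,4)$, and it blows up at $2$ and $4$.

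Since $H_{\mu_0}(w_*)=x_*$ is real, $\int t^2|w_*-t|^{-2}d\mu_0=1$. The strict triangle inequality then gives

$$H_{\mu_0}'(w_*)=1-\int\frac{t^2\,d\mu_0}{(w_*-t)^2}\ne0.$$

Consider the laws with transform $G_0(1+f)$, where $f$ is symmetric on $\Sigma$, $f(\infty)=0$ and $\|f\|_\infty\le t_*$. Choose a small disc $\mathcal D$ around $w_*$, and then choose $t_*$ and $\eta_d$ small. By Cauchy's estimates, the corresponding functions $H$ are uniformly bi-Lipschitz on $\mathcal D$. By Rouché's theorem, the solution $w(f)$ of Eq. (B.1) lies in $\mathcal D$. Hence there is $C\ge1$ such that, for $f$ and $f+g$ in this class,

$$C^{-1}|g(w(f))|\le|w(f+g)-w(f)|\le C\,|g(w(f))|.\tag{B.4}$$

Let $v:\Sigma\to\mathbb D$ be a symmetric conformal map with $v(\infty)=0$. Enlarging $C$, we have $|v(w)-v(p)|/2\ge C^{-1}\min(1,|w-p|)$ for $w\in\mathcal D$ and $p\in\Sigma$.

**The adversary.** By symmetry we may assume that $\Im w_j\ge0$. Put $w_0=\infty$ and

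$$B_k=\prod_{j=0}^k\Big(\frac{v-v(w_j)}2\cdot\frac{v-v(\bar w_j)}2\Big)^d,\qquad\delta_k=\delta^{(8d+3)^k},$$

where $\delta\le1/(4C)$ and $2\delta^2\le t_*$. Start from $f_0=0$. After $k$ answers, we maintain

$$|w(f_k)-w_j|\ge\delta_j\qquad(j\le k).$$

The two candidates $f_k$ and $f_k+\delta_k^2B_k$ give the same first $d$ moments and the same past answers. By Eq. (B.4), their solutions are at distance at least

$$C^{-1}\delta_k^2\prod_{j=0}^k(\delta_j/C)^{2d}\ge4\,\delta_k^3\prod_{j=0}^k\delta_j^{4d}\ge4\,\delta_k^{8d+3}=4\,\delta_{k+1}.$$

On receiving $w_{k+1}$, let $f_{k+1}$ be a candidate whose solution is at distance at least $2\delta_{k+1}$ from $w_{k+1}$, and answer accordingly. All later changes move the solution by at most $C\sum_{j>k}\delta_j^2\le\delta_{k+1}$, so the invariant persists. Also $\|f_k\|_\infty\le2\delta^2\le t_*$ throughout.

After $n$ queries, two indistinguishable laws remain whose values of $1/G_\nu(z)$ lie in $\mathcal D$ and are at least $4\delta_{n+1}$ apart. One output satisfies Eq. (4.3) for both only if $\varepsilon\ge c''\delta_{n+1}$, for a constant $c''>0$. Taking logarithms twice gives the second bound. ∎
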